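\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtcolorbox[auto counter]{takeaway}[1]{colback=gray!5,colframe=blue!20,
  coltitle=black,fonttitle=\bfseries,title={Takeaway \thetcbcounter: #1}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\risk}{\mathcal R}
\newcommand{\tf}{\mathsf{TF}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tr}{tr}

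\title{Can Transformers Forecast Time Series Optimally In-Context?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers often lose to linear models in time series forecasting (TSF), and recent theory attributes this to limits of attention. That theory concerns Linear Self-Attention (LSA). The known positive results need a model at least as wide as the autoregressive order. We show that Softmax attention removes both restrictions. For stationary Gaussian series and context length $n$, we prove three results.
(1) A standard Softmax Transformer with $13$ layers and $O(\log n)$ width and heads, reading one scalar per token, forecasts AR processes of order up to $n/(4\log_2 n)$ with coefficients in an $\ell_1$ ball. If $s$ lags are active, its excess MSE is $O(\min\{s\log n/n,\sqrt{\log n/n}\})$. The same weights work for every $s$, and \emph{no forecaster of any kind} has a better rate.
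(2) Linear attention of polylogarithmic depth, width and precision has excess MSE at least $1/\mathrm{polylog}(n)$ already for $s=1$, whatever its positional encodings and feedforward blocks.
(3) Four more Softmax layers forecast all horizons up to $n/4$ in one pass, with an excess MSE bound that does not grow with the horizon.
The mechanism is that one Softmax layer with $O(\log n)$ heads can compute the Fourier transform of the entire context. A constant number of layers can therefore perform Wiener--Kolmogorov prediction in context.
\end{abstract}

\section{Introduction}

Time series forecasting (TSF) is a domain where Transformers have had trouble beating linear models \cite{zeng,fits}. This could mean that attention is unable to represent a good forecaster. It could also mean that good forecasters are representable and current practice does not find them. The two explanations call for different remedies.

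Zhou, Wang, Goel and Zhang \cite{zhou} gave evidence for the first explanation. They feed windows of $p+1$ consecutive observations to Linear Self-Attention (LSA), and prove that on AR($p$) data one layer trails the optimal linear predictor by a positive gap of order $1/n$. They leave open what Softmax, multiple heads and feedforward blocks can change.

On Gaussian data, nothing beats the linear predictor that knows the true coefficients. The meaningful benchmark is therefore the best forecaster that has to learn them from the context. Existing constructions approach this benchmark by storing all candidate lags in each token and running a regression solver across layers \cite{cole,wu25}. Their width grows linearly with the order, and their depth grows with the accuracy. They say nothing about dependence that reaches much further back than the model is wide, as a long seasonal period does.

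We show that a Softmax Transformer of constant depth and logarithmic width attains the optimal rate for orders almost as large as the context. Its width is thus exponentially smaller than the order of the process it learns. We also show that linear attention needs exponentially more resources to do the same.

The paper makes the following contributions.
\begin{itemize}[leftmargin=*]
\item One Softmax layer with $O(\log n)$ heads computes the discrete Fourier transform across tokens, to any inverse-polynomial accuracy (Section~\ref{sec:fourier}).
\item A $13$-layer Transformer satisfies an oracle inequality over a broad class of Gaussian linear processes. A matching lower bound shows that it is minimax optimal up to a constant, at every sparsity level at once (Section~\ref{sec:rate}).
\item Linear attention needs nearly linear resources to match this rate. The LSA model of \cite{zhou} has a \emph{constant} gap at every depth once the active lag is much larger than $p^2$ (Section~\ref{sec:linear}).
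\item One forward pass forecasts all horizons without compounding the estimation error (Section~\ref{sec:multi}).
\end{itemize}

\subsection{Related Work}

\paragraph{Theory of Transformers for TSF.}
The closest works are \cite{zhou} and Cole et al.\ \cite{cole}. The latter obtains error $O(\log n/n)$ with $O(\log n)$ linear attention layers, for first-order systems whose state fits in a token. Wu et al.\ \cite{wu25} fit autoregressions by in-context gradient descent, and Bai et al.\ \cite{bai} implement the Lasso on independent examples. In both, the width is at least the number of regressors. Chen et al.\ \cite{patch} study patch length through reduced-rank regression. Outside forecasting, Ching et al.\ \cite{ching} obtain minimax rates for nonparametric regression with small Transformers, and Duranthon et al.\ \cite{duranthon} show a statistical advantage of Softmax in a one-layer retrieval model. Several forecasting architectures hard-wire a Fourier transform \cite{autoformer,fedformer,fits}. Attention is known to express a convolution with one head per filter tap \cite{cordonnier}.

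\paragraph{Tools.}
Predicting through the logarithm of the spectrum goes back to Kolmogorov \cite{kolmogorov}, and Bhansali \cite{bhansali} studied its use with an estimated spectrum. Thresholded autocovariances appear in \cite{xiaowu}. Our risk bound has the form introduced by Donoho and Johnstone \cite{dj}, and the rates are those of sparse regression \cite{rwy}; see \cite{basu} for dependent designs. We bound the error on the same trajectory that is used for estimation, a problem Ing and Wei \cite{ingwei} treated for least squares of order below $\sqrt n$. Controlling the Softmax denominator with one large logit is a known device \cite{akyurek,giannou}. The bitwise expansion of the Fourier phase comes from the quantum Fourier transform \cite{coppersmith}. Our lower bound for linear attention follows the communication approach of \cite{sanford} and uses a theorem of Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}.

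\section{Preliminaries}

\paragraph{Notations.}
The constants $c,C>0$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on the parameter $B$ below unless stated otherwise. We always take $n$ sufficiently large in terms of $B$. We write $\clip(u;\alpha,\beta)$ for the projection of $u$ onto $[\alpha,\beta]$, and $\soft_\tau(u):=u-\clip(u;-\tau,\tau)$.

Let $N=2^m$ be the largest power of two with $N\le n+1$, and let $I:=\{1,\dots,N/2-1\}$. A \emph{grid function} is a complex function $U$ on the frequencies $\omega_j=2\pi j/N$, $0\le j<N$. Its Fourier coefficients are $U[k]:=N^{-1}\sum_jU(\omega_j)e^{-\ii k\omega_j}$.

\subsection{Time Series}

We consider stationary processes with both an autoregressive and a moving-average representation:
\[
x_t=\sum_{k\ge1}\rho_kx_{t-k}+\varepsilon_t=\sum_{k\ge0}\psi_k\varepsilon_{t-k},
\qquad \varepsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2).
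\]
The power series $a(z):=1-\sum_k\rho_kz^k$ and $\psi(z):=\sum_k\psi_kz^k$ satisfy $a\psi=1$. The autocovariances are $\gamma_k:=\E[x_tx_{t+k}]$, and the spectral density is $f(\omega):=\sum_{k\in\mathbb Z}\gamma_ke^{\ii k\omega}=\sigma^2|\psi(e^{\ii\omega})|^2$.

\begin{definition}[Process Classes]\label{def:class}
For $B\ge2$, the class $\mathcal P_n(B)$ consists of the processes above with
\[
1+\|\rho\|_1\le B,\qquad \|\psi\|_1\le B,\qquad B^{-1}\le\sigma^2\le B,\qquad
\sum_{k>n/8}(|\rho_k|+|\psi_k|)\le \frac{B}{\sqrt n}.
\]
Let $d_n:=\lfloor n/(4\log_2n)\rfloor$. For $1\le s\le d_n$, the class $\mathcal A_n(s)$ consists of the AR($d_n$) processes with $\sigma=1$, $\|\rho\|_1\le1/2$, and at most $s$ nonzero coefficients.
\end{definition}

Every stable and invertible Gaussian ARMA process lies in $\mathcal P_n(B)$ for some $B$ and all $n$. Also $\mathcal A_n(s)\subset\mathcal P_n(2)$. Indeed, $\psi=\sum_j(1-a)^j$, and the $j$th term has degree at most $jd_n$ and coefficient norm at most $2^{-j}$. Hence $\|\psi\|_1\le2$, and the tail is at most $2\cdot2^{-n/(8d_n)}\le2/\sqrt n$.

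\subsection{Transformer Architecture}

\begin{definition}[Softmax Transformer]
Let $Z$ be a matrix with $D$ rows and one column per token. A layer with $H$ heads applies
\[
Z\leftarrow Z+\sum_{r=1}^HP_rZ\,\mathsf{Softmax}(Z^\top Q_rZ),
\qquad\text{then}\qquad
Z\leftarrow Z+W_2\,\mathrm{ReLU}(W_1Z),
\]
where $P_r,Q_r\in\R^{D\times D}$ and Softmax acts on each column. A Transformer is a composition of layers. Its width is the larger of $D$ and the number of ReLU units per layer.
\end{definition}

In linear attention, tokens interact only through sums of key--value products. Our first lower bound uses no other property, so we state it for a more general model.

\begin{definition}[Linear-Attention Network]\label{def:lin}
A network with resources $(L,W,p,b)$ has tokens $t=1,\dots,n+1$. The initial state of token $t$ is any function of $t$ and of $b$-bit quantizations of those $x_{t-p},\dots,x_t$ that lie in the context. In each of $L$ layers, every token computes from its state a vector of $W$ integers of magnitude at most $2^b$. Token $t$ then updates its state by any function of the old state, the sum of all these vectors, and their sum over tokens $1,\dots,t$. The forecast is any function of the final state of token $n+1$.
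\end{definition}

With $W=HD^2$, this covers finite-precision linear attention with $H$ heads of dimension $D$. The attention may be causal or bidirectional, with arbitrary feature maps, positional encodings and feedforward blocks.

\subsection{In-Context Time Series Forecasting}

A \emph{forecaster} is a measurable function $g$ of $x_{1:n}$. Its excess MSE on a process $P$ is
\[
\risk(g,P):=\E(g-x_{n+1})^2-\sigma^2=\E\Big(g-\sum_{k\ge1}\rho_kx_{n+1-k}\Big)^2 .
\]

\begin{definition}[Input Encoding]
The Softmax Transformer receives tokens $k=0,\dots,N-1$ and one start token, called the \emph{sink}. Token $k\ge1$ carries the value $x_{n+1-k}$. Token $0$ is the query and carries the value $0$. Each token $k$ also carries the $m$ binary digits of $k$, a flag $e=1$, and a flag $e_0=\mathbf 1\{k=0\}$. The sink is zero in all these coordinates and has a flag of its own. All other coordinates are initially zero. The forecast is one coordinate of token $0$ after the last layer.
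\end{definition}

\section{Main Results}

Section~\ref{sec:fourier} identifies the operation that Softmax adds to attention. Section~\ref{sec:rate} turns it into an optimal forecaster, Section~\ref{sec:linear} rules out linear attention, and Section~\ref{sec:multi} treats long horizons. Complete proofs are in the appendix.

\subsection{Frequency-Space View}\label{sec:fourier}

The Fourier matrix has rank $N$, so it is not a sum of a few linear attention matrices of small dimension. Exponentiating the scores removes this obstruction.

\begin{theorem}[Fourier transform in one layer]\label{thm:dft}
For every $A\ge1$ there is a Softmax attention sublayer with $O_A(\log N)$ heads and weights of magnitude $N^{O_A(1)}$ with the following property. Suppose that some coordinate holds $v_k\in\R$ at token $k$ and $0$ at the sink. Then the sublayer writes at every token $j$ the real and imaginary parts of $\sum_kv_ke^{\ii k\omega_j}$, each with error at most $N^{-A}\|v\|_\infty$.
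\end{theorem}

\begin{proof}[Proof Sketch]
Modulo $1$, the phase $jk/N$ equals a bilinear form in the binary digits of $j$ and $k$ whose values lie in $[0,m)$. On this short interval, $\cos(2\pi\,\cdot)$ is close to a combination of $O(\log N)$ real exponentials. Each head supplies one exponential, and the sink keeps its denominator nearly constant. See Appendix~\ref{app:tf}.
\end{proof}

\begin{takeaway}{Softmax Attention Can Work in the Frequency Domain}
A logarithmic number of heads is enough for a full-length Fourier transform. Three layers then give the sample autocovariances at $N/2$ lags, stored one per token. The number of lags that can be learned is set by the context length and not by the width.
\end{takeaway}

\subsection{The Optimal Finite-Sample Rate (Core Result)}\label{sec:rate}

\begin{theorem}[Oracle inequality at constant depth]\label{thm:upper}
There is a Softmax Transformer $\tf$, depending only on $n$ and $B$, with $13$ layers, width $\log_2n+O(1)$, $O(\log n)$ heads per layer, and weights of magnitude $n^{O(1)}$, such that
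\[
\risk(\tf,P)\ \le\ C\sum_{k\ge1}\min\Big\{\rho_k^2,\ \frac{\log n}{n}\Big\}+\frac{C}{n^2}
\qquad\text{for every }P\in\mathcal P_n(B).
\]
\end{theorem}

\begin{theorem}[Minimax optimality]\label{thm:minimax}
Let $r_n(s):=\min\{s\log n/n,\ \sqrt{\log n/n}\}$, and let $\tf$ be the network above for $B=2$. There are absolute constants $c,C>0$ such that, for all $1\le s\le d_n$,
\[
c\,r_n(s)\ \le\ \inf_g\sup_{P\in\mathcal A_n(s)}\risk(g,P)\ \le\ \sup_{P\in\mathcal A_n(s)}\risk(\tf,P)\ \le\ C\,r_n(s),
\]
where the infimum is over all forecasters.
\end{theorem}

\noindent\textbf{Interpretation.}
For each lag, the network pays the smaller of the cost of ignoring it and the cost of finding and estimating it. It has $O(\log^3n)$ parameters and is not told the order, the active lags or their number. On $\mathcal A_n(s)$, no linear model or other method improves its worst-case excess MSE by more than a constant factor, even if that method is given $s$.

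The network evaluates a thresholded version of Kolmogorov's formula. Define the clipped logarithm $\Log v:=\log\clip(v;\frac1{2B^3},2B^3)$. For complex $v$, let $\Exp v$ be the exponential taken after clipping the real and imaginary parts of $v$ to $[-B^2-1,B^2+1]$.

\begin{definition}[Spectral Forecaster]\label{def:est}
Let $\lambda=C_0\sqrt{\log n/n}$ and $\mu=C_1\lambda$, with $C_0,C_1\ge1$ fixed in Appendix~\ref{app:risk}. Define sample autocovariances and two grid functions by
\begin{gather*}
\wt\gamma_k:=\frac1{|I|}\sum_{l\in I}x_{n+1-l}\,x_{n+1-l-k}\qquad(0\le k<N/2),\\
\wh f(\omega):=\soft_{2\lambda}(\wt\gamma_0)+2\sum_{k\in I}\soft_{2\lambda}(\wt\gamma_k)\cos k\omega,
\qquad
\wh K(\omega):=\sum_{k\in I}(\Log\wh f)[k]\,e^{\ii k\omega}.
\end{gather*}
For $k\in I$ put
\[
\wh\rho_k:=\soft_{2\mu}\big(-\Exp(-\wh K)[k]\big),\qquad
\wh\psi_k:=\soft_{2\mu}\big(\Exp(\wh K)[k]\big),
\]
and set both to zero outside $I$. The Fourier coefficients used here are real by symmetry. The one-step forecast is $\sum_{k\in I}\wh\rho_kx_{n+1-k}$.
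\end{definition}

\begin{proof}[Proof Sketch]
(i) Every step of Definition~\ref{def:est} is built from Fourier transforms and pointwise operations, so the depth is constant (Appendix~\ref{app:tf}).
(ii) The estimate $\wh f$ need not be positive or uniformly close to $f$. However, its error has Fourier coefficients $O(\lambda)$ and squared $L_2$ norm $O(\lambda)$. This pair of bounds survives both nonlinearities, so each $\rho_k$ is estimated to within $O(\lambda)$ without any iteration.
(iii) The estimated coefficients multiply the same data that produced them. Gaussian integration by parts shows that this dependence costs only a constant factor (Appendix~\ref{app:risk}).
(iv) For the lower bound, sliding a good forecaster along a series of length $2n$ would identify $\rho$, which Fano's inequality forbids (Appendix~\ref{app:minimax}).
\end{proof}

\begin{takeaway}{Small Softmax Transformers Can Forecast Optimally}
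Constant depth and logarithmic width attain the minimax rate for autoregressions of nearly linear order. On these classes, expressivity does not explain why a Softmax Transformer would lose to a fitted linear model by more than a constant factor in worst-case excess MSE.
\end{takeaway}

\subsection{Why Linear Attention Fails}\label{sec:linear}

Both lower bounds use the seasonal process $x_t=\theta x_{t-k}+\varepsilon_t$ with $\sigma=1$. For $|\theta|\le1/2$ and $k\le d_n$ it lies in $\mathcal A_n(1)$, where $\tf$ has excess MSE $O(\log n/n)$.

\begin{theorem}[Exponential separation]\label{thm:band}
There is an absolute $c>0$ such that every linear-attention network $g$ with resources $(L,W,p,b)$ satisfies
\[
\sup_{P\in\mathcal A_n(1)}\risk(g,P)\ \ge\ \frac{c}{(LW+p)(b+\log n)\log n}.
\]
\end{theorem}

With $b=O(\log n)$, matching $\tf$ thus requires $LW+p=\Omega(n/\log^3n)$. The bound holds even if the period is known. The Softmax network also needs only $O(\log n)$ bits per hidden coordinate (Remark~\ref{rem:bits}).

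For the model of \cite{zhou}, the gap is constant and no limit on precision or depth is needed. Its input is the Hankel matrix $X$ with columns $(x_i,\dots,x_{i+p})^\top$ for $i\le n-p$, followed by the query column $(x_{n-p+1},\dots,x_n,0)^\top$. An LSA layer maps $X$ to $X+(n-p)^{-1}PGQX$, where $G$ is the sum of the outer products of the non-query columns of its input.

\begin{theorem}[Constant gap at every depth]\label{thm:gram}
Let $p\ge1$, $2p+1\le k\le n-p$ and $|\theta|<1$. On the seasonal process, every LSA network on this input has excess MSE at least
\[
\theta^2\Big(1-\frac{p+1}{\lfloor k/(2p+1)\rfloor}\Big),
\]
for any depth and any weights, including weights that depend on $\theta$ and $k$. The same holds for least squares and ridge regression on $p$ lags.
\end{theorem}

For $\theta=1/2$, $k=d_n$ and $p=o(\sqrt{n/\log n})$, this is $1/4-o(1)$.

\begin{takeaway}{Dropping Softmax Changes the Answer}
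For long-range dependence, the effective sample size of linear attention is capped by the number of bits in its key--value sums and input windows, up to logarithmic factors. Softmax attention of logarithmic width uses the whole context.
\end{takeaway}

\subsection{Multi-Step Forecasting Without Rollout}\label{sec:multi}

Zhou et al.\ \cite{zhou} study how error accumulates when predictions are fed back as inputs. The Bayes error $\sigma^2\sum_{j<h}\psi_j^2$ at horizon $h$ is unavoidable. The error added by learning can be bounded uniformly in $h$.

\begin{theorem}[All horizons in one pass]\label{thm:multi}
There is a $17$-layer Softmax Transformer, with the same bounds on width, heads and weights as in Theorem~\ref{thm:upper}, that outputs a forecast $\wh x_{n+h}$ at token $h-1$ for each $1\le h\le n/4$. For every $P\in\mathcal P_n(B)$ and every such $h$,
\[
\E(\wh x_{n+h}-x_{n+h})^2\ \le\ \sigma^2\sum_{j<h}\psi_j^2+C\sqrt{\frac{\log n}{n}} .
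\]
\end{theorem}

\section{Discussion}

\paragraph{Architectural Considerations.}
The components left open in \cite{zhou} each have a role here. Softmax turns low-rank scores into high-rank kernels, several heads combine these into an oscillating kernel, and the feedforward block selects lags by thresholding. In particular, the Fourier modules built into models such as \cite{autoformer,fedformer} can be expressed by ordinary attention.

\paragraph{Limits of the Results.}
The weights are constructed. We do not show that gradient training finds them, and we report no experiments. The construction relies on cancellation between heads with polynomially large value weights, which may be hard to learn. The risk bounds assume Gaussian innovations and a known bound $B$, so they exclude long memory and roots approaching the unit circle. When the order is small and known, our bound exceeds the least-squares rate by a factor $\log n$. Theorem~\ref{thm:minimax} shows that this factor is necessary when the lags are unknown.

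\section{Conclusion}

A Softmax Transformer of constant depth and logarithmic width is a minimax-optimal in-context forecaster for Gaussian autoregressions of nearly linear order. Linear attention needs exponentially more resources for the same accuracy. Limitations proved for LSA therefore need not carry over to Transformers. The main remaining question is whether training can reach the forecasters that the architecture can represent.

\appendix
\begin{center}\LARGE\bf Appendix\end{center}

\paragraph{Roadmap.}
Appendix~\ref{app:tf} proves Theorem~\ref{thm:dft} and builds the networks. Appendix~\ref{app:risk} bounds their risk, proving Theorems~\ref{thm:upper} and~\ref{thm:multi}. Appendix~\ref{app:minimax} proves Theorem~\ref{thm:minimax}. Appendix~\ref{app:linear} proves Theorems~\ref{thm:band} and~\ref{thm:gram}.

\section{Expressivity of Softmax Attention}\label{app:tf}

\paragraph{Goal.}
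We realize Definition~\ref{def:est} at constant depth. A \emph{register} is a linear combination of rows of the hidden state that vanishes at the sink. We identify it with a vector in $\R^N$.

\subsection{Analytic kernels from several heads}

\begin{lemma}[Exponential sums]\label{lem:expsum}
Fix a complex neighborhood $\Omega$ of $[-1,1]$ and $A\ge1$. Let $F$ be analytic with $|F|\le N^A$ on $\Omega$, and real on $[-1,1]$. Then there are $H=O(\log N)$ and reals $\beta_0,\dots,\beta_H$ with $\sum_r|\beta_r|\le N^{O(1)}$ such that
\[
\Big|F(u)-\sum_{r=0}^H\beta_re^{ru}\Big|\le N^{-A}\qquad\text{for }u\in[-1,1].
\]
The constants depend only on $\Omega$ and $A$.
\end{lemma}

\begin{proof}
The function $t\mapsto F(\log t)$ is analytic and bounded by $N^A$ inside a fixed ellipse with foci $e^{-1}$ and $e$. By Bernstein's theorem \cite[Theorem 8.2]{trefethen}, its Chebyshev truncation of degree $H$ has error at most $CN^Aq^{-H}$ on $[e^{-1},e]$, where $q>1$ and $C$ depend only on the ellipse. Take $H=O(\log N)$ to make this at most $N^{-A}$.

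The truncation is bounded by $2N^A$ on the interval, so its Chebyshev coefficients are at most $4N^A$. Each Chebyshev polynomial of degree at most $H$ for this interval has monomial coefficients of total size at most $C^H$. Substituting $t=e^u$ gives the claim.
\end{proof}

\begin{lemma}[Programmable kernels]\label{lem:kernel}
Let $F$ be as in Lemma~\ref{lem:expsum}, and let $v$ be a register. Suppose that a bilinear form in the states of a query token $j$ and a key token $k$ takes values $u_{jk}\in[-1,1]$, and vanishes when the key is the sink. Then $O(\log N)$ heads with value weights $N^{O(1)}$ can compute either
\[
\sum_{k=0}^{N-1}F(u_{jk})v_k\qquad\text{or}\qquad F(u_{jj})v_j
\]
at every token $j=0,\dots,N-1$, with error at most $2N^{1-A}\|v\|_\infty$.
\end{lemma}

\begin{proof}
Write $j_\alpha$ for the binary digits of $j$. In the first case let $\Delta_{jk}=0$. In the second let $\Delta_{jk}=\sum_\alpha(j_\alpha+k_\alpha-2j_\alpha k_\alpha)$, the Hamming distance. Using the flag $e$ for the linear terms, this is a bilinear form that vanishes when the key is the sink.

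For $r=0,\dots,H$, let head $r$ give the logit $ru_{jk}-M\Delta_{jk}$ to key $k$ and the logit $M$ to the sink. The latter comes from the product of the query's flag and the key's sink flag. Give this head the values $\beta_re^Mv$. Its output at token $j$ is
\[
\beta_r\,\frac{\sum_ke^{ru_{jk}-M\Delta_{jk}}v_k}{1+e^{-M}\sum_ke^{ru_{jk}-M\Delta_{jk}}}.
\]
This differs from $\beta_r\sum_{k:\Delta_{jk}=0}e^{ru_{jk}}v_k$ by at most $2|\beta_r|N^2e^{2H-M}\|v\|_\infty$. A suitable $M=O(\log N)$ makes the sum of these errors at most $N^{1-A}\|v\|_\infty$. Now sum over $r$ and apply Lemma~\ref{lem:expsum} to each of the at most $N$ terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dft}]
In the expansion $jk/N=\sum_{\alpha,\beta}j_\alpha k_\beta2^{\alpha+\beta-m}$, the terms with $\alpha+\beta\ge m$ are integers. Hence $e^{\ii k\omega_j}=e^{2\pi\ii mu_{jk}}$, where
\[
u_{jk}:=\frac1m\sum_{\alpha+\beta<m}j_\alpha k_\beta\,2^{\alpha+\beta-m}.
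\]
For each $\alpha$ the sum over $\beta$ is less than $1$, so $u_{jk}\in[0,1)$. The functions $\cos(2\pi mu)$ and $\sin(2\pi mu)$ are bounded by $e^{4\pi m}=N^{O(1)}$ on the disc $|u|<2$. Apply Lemma~\ref{lem:kernel} to each, with a sufficiently large exponent.
\end{proof}

\subsection{The networks}

The multi-step forecasts that we implement are
\begin{equation}\label{eq:multi}
\sum_{k\in I}\wh\psi_{h-1+k}\,\wh\varepsilon_{n+1-k},
\qquad\text{where}\qquad
\wh\varepsilon_t:=x_t-\sum_{l\in I}\wh\rho_lx_{t-l}.
\end{equation}

\begin{proposition}[Simulation]\label{prop:sim}
There are Transformers of the sizes stated in Theorems~\ref{thm:upper} and~\ref{thm:multi} whose outputs always lie in $[-N^5,N^5]$. When $\|x_{1:n}\|_\infty\le N$, their outputs are within $N^{-2}$ of the forecast in Definition~\ref{def:est} and of the forecasts \eqref{eq:multi}, respectively.
\end{proposition}

\begin{proof}
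Put $R=N^5$. Each operation below writes into rows that have not been used before.

\emph{Attention operations.} By Theorem~\ref{thm:dft}, one sublayer computes a bounded number of forward or inverse Fourier transforms. Complex vectors are stored as two registers.

One sublayer also computes pointwise expressions $F(u_j)v_j$, when the register $u$ takes values in a known interval. To see this, rescale that interval to $[-1,1]$ using the flag $e$, multiply by the key's flag $e$, and apply the second case of Lemma~\ref{lem:kernel}. We use $F(u)=u$ on $[-R,R]$, which gives products. We also use $\log$, $\exp$, $\cos$ and $\sin$ on compact intervals that depend only on $B$ and on which they are analytic. Taking $v=e$ gives $F(u_j)$ itself.

\emph{Feedforward operations.} The indicator $e_I$ of $k\in I$ equals $e-e_0-k_{m-1}$, so it is a register. For a flag $e'\in\{e,e_0,e_I\}$ and any linear combination $r$ of rows, three ReLU units compute
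\[
\clip(r;\alpha e',\beta e')=\alpha\,\mathrm{ReLU}(e')+\mathrm{ReLU}(r-\alpha e')-\mathrm{ReLU}(r-\beta e').
\]
This is exactly zero wherever $e'=0$. In particular it is a register, whatever attention wrote at the sink. Soft thresholding of a value in $[-R,R]$ is a difference of two such clips. We pass every attention output through such clips before using it again. Unless stated otherwise, the clip is to $[-Re,Re]$.

\emph{The layers.} For real $u,v\in\R^N$, let $U(\omega)=\sum_ku_ke^{\ii k\omega}$ and $V(\omega)=\sum_kv_ke^{\ii k\omega}$. Then
\begin{equation}\label{eq:corr}
(V\overline U)[k]=\sum_lu_l\,v_{(l+k)\bmod N}.
\end{equation}
So a correlation takes three layers: a transform, a product and an inverse transform. Whenever we use it, $u$ is supported below $N/2$ and we need only $k<N/2$, so the index does not wrap around. The one-step network is as follows.
\begin{center}
\begin{tabular}{c|l|l}
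Layer & Attention & Feedforward\\\hline
1 & none & $y:=$ input clipped to $[-N,N]$; \ $y':=y\,e_I$\\
2--4 & $\wt\gamma$, from \eqref{eq:corr} with $(y',y)$ & form $(e_0+2e_I)\soft_{2\lambda}(\wt\gamma)$\\
5 & $\wh f$, by a cosine transform & clip to $[\frac1{2B^3},2B^3]$\\
6 & logarithm & \\
7 & inverse transform & keep the indices in $I$\\
8 & $\wh K$, by a transform & clip both parts to $[-B^2-1,B^2+1]$\\
9 & $\exp(\pm\text{real part})$ & \\
10 & multiply by $\cos$, $\sin$ of the imaginary part & \\
11 & inverse transforms & threshold on $I$, giving $\wh\rho$ and $\wh\psi$\\
12 & products $\wh\rho_ky_k$ & \\
13 & transform; token $0$ receives the sum &
\end{tabular}
\end{center}
For the multi-step network, replace layers 12--13 by two correlations. The first, of $(e_0-\wh\rho,\ y)$, gives $\wh\varepsilon_{n+1-k}$ at token $k$; we keep the indices $k\in I$. The second, of this vector and $\wh\psi$, gives \eqref{eq:multi} at token $h-1$. This makes $17$ layers. Both networks use $m+O(1)$ rows, $O(1)$ ReLU units and $O(\log N)$ heads per layer.

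\emph{Accuracy.} If $\|x_{1:n}\|_\infty\le N$, every quantity in the exact computation is $O(N^4)$, so the clips at $R$ do not alter it. On the ranges enforced by the clips, each exact operation is $N^{O(1)}$-Lipschitz in the sup norm, with an exponent that does not depend on $A$. Each layer adds an error of at most $N^{O(1)-A}$. By induction over the at most $17$ layers, the final error is $N^{O(1)-A}$. This is at most $N^{-2}$ for a large constant $A$. The last clip bounds the output on every input.
\end{proof}

\begin{remark}[Precision]\label{rem:bits}
Suppose that the hidden states are rounded to multiples of $N^{-A}$ after each sublayer, with $A$ an integer. Flags, digits and zeros are unchanged, and every other entry moves by at most $N^{-A}$. The same induction applies once the intervals in the pointwise operations are slightly enlarged. For inputs saturated at $\pm N$, all entries are $N^{O(1)}$, so they need $O(\log n)$ bits.
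\end{remark}

\section{Risk of the Spectral Forecaster}\label{app:risk}

\paragraph{Goal.}
Fix $P\in\mathcal P_n(B)$. We first bound the coefficient errors deterministically. We then account for their dependence on the observations that they multiply.

\subsection{Facts about the process}

Since $f=\sigma^2|\psi|^2$ and $1/f=|a|^2/\sigma^2$, the Fourier coefficients of each have $\ell_1$ norm at most $B^3$. Hence $B^{-3}\le f\le B^3$, and
\begin{equation}\label{eq:var}
\E\Big(\sum_kw_kx_{n+1-k}\Big)^2\le B^3\|w\|_2^2\qquad\text{for every deterministic }w\in\ell_2.
\end{equation}
Write $\log\psi(z)=\sum_{k\ge1}\kappa_kz^k$. From $(\log\psi)'=-a'\psi$ we get $k\kappa_k=\sum_{j=1}^kj\rho_j\psi_{k-j}$. Thus $|\kappa_k|\le\sum_j|\rho_j||\psi_{k-j}|$ and $\|\kappa\|_1\le B^2$. Put $K(\omega):=\sum_{k\ge1}\kappa_ke^{\ii k\omega}$. On the unit circle,
\[
\psi=e^{K},\qquad a=e^{-K},\qquad \log f=\log\sigma^2+K+\overline K,\qquad |K|\le B^2 .
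\]
If $k\ge N/2$, then one of $j$ and $k-j$ is at least $N/4>n/8$. Also $\gamma_k=\sigma^2\sum_j\psi_j\psi_{j+k}$. The tail condition in Definition~\ref{def:class} therefore gives
\begin{equation}\label{eq:tail}
\sum_{k\ge N/2}\big(|\rho_k|+|\psi_k|+|\kappa_k|+|\gamma_k|\big)\le C/\sqrt n\le C\lambda .
\end{equation}

An average of $x_tx_{t-k}$ over $T\ge n/5$ consecutive times is a quadratic form. Its matrix has operator norm and squared Frobenius norm at most $1/T$. By \eqref{eq:var} and the Hanson--Wright inequality (Lemma~\ref{lem:hw}),
\begin{equation}\label{eq:conc}
\Pr\Big(\Big|\frac1T\sum_tx_tx_{t-k}-\gamma_k\Big|>u\Big)\le2e^{-cnu^2}\qquad(0<u\le1).
\end{equation}
Let $\mathcal Q$ be the cube of vectors within sup distance $\lambda$ of $(\gamma_k)_{0\le k<N/2}$. Choose $C_0$ so large that the event
\[
\mathcal E:=\{\wt\gamma\in\mathcal Q,\ \|x_{1:n}\|_\infty\le N\}
\]
has probability at least $1-n^{-30}$. Since $n$ is large, $\lambda\le1$.

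\subsection{Coefficientwise accuracy of spectral factorization}

We use an elementary property of soft thresholding. If $|u-v|\le\tau$, then
\begin{equation}\label{eq:soft}
\soft_{2\tau}(u)\text{ lies between $0$ and $v$, is within $3\tau$ of $v$, and is zero if $|v|\le\tau$.}
\end{equation}

\begin{lemma}[Accuracy and stability]\label{lem:acc}
For a suitable $C_1$, let $S:=\{k\in I:|\rho_k|>\mu\}$ and $S':=\{k\in I:|\psi_k|>\mu\}$. Regard $\wh\rho$ as a function of $\wt\gamma\in\mathcal Q$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\wh\rho$ is supported on $S$. For $k\in I$, $\wh\rho_k$ lies between $0$ and $\rho_k$, and $|\wh\rho_k-\rho_k|\le3\mu$.
\item Each $\wh\rho_k$ is $C\lambda^{-1/2}$-Lipschitz on $\mathcal Q$ for the sup norm.
\end{enumerate}
The same statements hold for $\wh\psi$, $\psi$ and $S'$.
\end{lemma}

\begin{proof}
For a grid function $U$, let $\|U\|_A$, $\|U\|_2$ and $\|U\|_*$ be the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of its Fourier coefficients. By Parseval's identity, $\|U\|_2^2$ is the mean of $|U|^2$. Moreover,
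\begin{equation}\label{eq:norms}
\|UV\|_*\le\|U\|_A\|V\|_*,\qquad \|U\|_*\le\frac1N\sum_j|U(\omega_j)|.
\end{equation}
Call $U$ \emph{small} if $\|U\|_*\le C\lambda$ and $\|U\|_2^2\le C\lambda$. Smallness is preserved by addition and by deleting Fourier coefficients.

Restricting a Fourier series to the grid adds together the coefficients whose indices agree modulo $N$, so it does not increase their $\ell_1$ norm. Hence $\|1/f\|_A$, $\|a\|_A$ and $\|\psi\|_A$ are at most $B^3$. Likewise, any series whose coefficients have $\ell_1$ norm $O(\lambda)$ restricts to a small function.

\emph{Step 1: pointwise maps preserve small errors.} Let $\Phi$ be $C$-Lipschitz. Let $U$ and $U'$ be grid functions with $\|U'\|_A\le C$ and
\begin{equation}\label{eq:taylor}
\big|\Phi(v)-\Phi(U(\omega))-U'(\omega)\,(v-U(\omega))\big|\le C|v-U(\omega)|^2
\qquad\text{for all }v\text{ and }\omega .
\end{equation}
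If $V-U$ is small, then so is $\Phi(V)-\Phi(U)$. The bound on $\|\cdot\|_2$ follows from the Lipschitz property. For the other bound, \eqref{eq:norms} gives
\[
\|\Phi(V)-\Phi(U)\|_*\le\|U'\|_A\|V-U\|_*+C\|V-U\|_2^2\le C\lambda .
\]
Condition \eqref{eq:taylor} holds when $(\Phi,U,U')$ is $(\Log,f,1/f)$, $(\Exp,-K,a)$ or $(\Exp,K,\psi)$. Indeed, for $|v-U(\omega)|\le1/(2B^3)$ the clips are inactive, and Taylor's theorem applies. For other $v$, the left side is at most $C|v-U(\omega)|$, which is at most $2B^3C|v-U(\omega)|^2$.

\emph{Step 2: the spectrum.} By \eqref{eq:soft}, $|\soft_{2\lambda}(\wt\gamma_k)-\gamma_k|\le\min\{|\gamma_k|,3\lambda\}$. The squares of these errors, summed over $|k|<N/2$, total at most $3B^3\lambda$. Together with \eqref{eq:tail}, this shows that $\wh f-f$ is small. By Step 1, so is $\Log\wh f-\log f$.

\emph{Step 3: the factors.} For $k\in I$, the grid coefficient $(\log f)[k]$ equals $\kappa_k$ plus the terms $\kappa_{|l|}$ with $l\equiv k\pmod N$ and $|l|>N/2$. By \eqref{eq:tail}, the function $\sum_{k\in I}(\log f)[k]e^{\ii k\omega}-K$ is small. Hence $\wh K-K$ is small. By Step 1, so are $\Exp(-\wh K)-a$ and $\Exp(\wh K)-\psi$. Using \eqref{eq:tail} once more, there is $C_1\ge1$ such that for all $k\in I$,
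\[
\big|-\Exp(-\wh K)[k]-\rho_k\big|\le C_1\lambda,\qquad \big|\Exp(\wh K)[k]-\psi_k\big|\le C_1\lambda .
\]
This fixes $C_1$, and (a) follows from \eqref{eq:soft}.

\emph{Step 4: stability.} Throughout $\mathcal Q$, the value $\soft_{2\lambda}(\wt\gamma_k)$ vanishes unless $|\gamma_k|>\lambda$. There are at most $B^3/\lambda$ such indices. So $\wt\gamma\mapsto\wh f$ is $C\lambda^{-1/2}$-Lipschitz from the sup norm to $\|\cdot\|_2$. Every later operation is $C$-Lipschitz for $\|\cdot\|_2$, which proves (b).
\end{proof}

\subsection{Forecasting from the same trajectory}

Let $\gamma^\circ$ be the coordinatewise projection of $\wt\gamma$ onto $\mathcal Q$. It equals $\wt\gamma$ on $\mathcal E$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $\Psi:\mathcal Q\to\R^{N-1}$, and suppose that $\Psi_k$ is $\Lambda_k$-Lipschitz for the sup norm. Then
\[
\E\Big(\sum_{k=1}^{N-1}\Psi_k(\gamma^\circ)\,x_{n+1-k}\Big)^2
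\le C\sup_{\mathcal Q}\|\Psi\|_2^2+C\Big(\sum_k\Lambda_k\Big)^2\frac{\lambda^2}{n}.
\]
\end{lemma}

\begin{proof}
Write $x=x_{1:n}=\Gamma^{1/2}\xi$ with $\xi$ standard Gaussian, and define $b_k$ by $x_{n+1-k}=\langle b_k,\xi\rangle$. Put $w_k(x):=\Psi_k(\gamma^\circ)$ and $u(\xi):=\sum_kw_k(x)b_k$. The quantity to bound is $\E\langle\xi,u\rangle^2$. The field $u$ is bounded and locally Lipschitz, and its gradient grows at most linearly. By \eqref{eq:var}, $\|u\|_2^2\le B^3\|w\|_2^2$.

Let $g_l:=\Gamma^{1/2}b_l=\mathrm{Cov}(x,x_{n+1-l})$, so that $\|g_l\|_1\le B^3$. Let $J_{kl}$ be the derivative of $w_k$ in the direction $g_l$. Then $\operatorname{div}u=\tr J$ and $\tr((\nabla u)^2)=\tr(J^2)$. Lemma~\ref{lem:stein} gives
\[
\E\langle\xi,u\rangle^2\le2B^3\,\E\|w\|_2^2+2\,\E\tr(J^2)+2\,\E(\tr J)^2 .
\]
The derivative of any $\wt\gamma_j$ in the direction $g_l$ has magnitude at most $\eta:=2B^3\|x\|_\infty/|I|$. Projection onto $\mathcal Q$ is $1$-Lipschitz, so $|J_{kl}|\le\eta\Lambda_k$ almost everywhere. Thus $|\tr(J^2)|$ and $(\tr J)^2$ are both at most $\eta^2(\sum_k\Lambda_k)^2$. Finally, $\E\eta^2\le C\log n/n^2\le C\lambda^2/n$.
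\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the network of Proposition~\ref{prop:sim}. Its output is bounded by $N^5$, the target $\sum_k\rho_kx_{n+1-k}$ has a bounded fourth moment, and $\Pr(\mathcal E^c)\le n^{-30}$. So $\mathcal E^c$ contributes $O(n^{-2})$ to the risk.

On $\mathcal E$, the forecast error is within $N^{-2}$ of
\[
\sum_k\Psi_k(\gamma^\circ)\,x_{n+1-k}-\sum_{k\notin S}\rho_kx_{n+1-k},
\qquad\text{where }\Psi:=(\wh\rho-\rho)\mathbf 1_S .
\]
Put $\mathcal I:=\sum_k\min\{\rho_k^2,\lambda^2\}$. Outside $S$ we have $|\rho_k|\le C\lambda$, by the definition of $S$ and \eqref{eq:tail}. By \eqref{eq:var}, the second sum therefore has second moment at most $C\mathcal I$.

For the first sum, note that $|S|\lambda^2\le\mathcal I$ and $|S|\lambda\le B$. Lemma~\ref{lem:acc} gives $\|\Psi\|_2^2\le9\mu^2|S|\le C\mathcal I$ and $\sum_k\Lambda_k\le C|S|\lambda^{-1/2}$. By Lemma~\ref{lem:dec}, its second moment is at most
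\[
C\mathcal I+C\,\frac{|S|^2\lambda}{n}\le C\mathcal I+C\,\frac{|S|}{n}\le C\mathcal I .
\]
Since $\mathcal I\le C_0^2\sum_k\min\{\rho_k^2,\log n/n\}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
For sequences $\psi'=(\psi'_k)_{k\ge1}$ and $a'=(a'_l)_{l\ge0}$, define the bilinear map
\[
w(\psi',a')_j:=\sum_{k\ge1,\ l\ge0,\ k+l=j}\psi'_{h-1+k}\,a'_l\qquad(j\ge1).
\]
Identify $a$ with its coefficient sequence $(1,-\rho)$, and put $\wh a:=(1,-\wh\rho)$. The conditional mean of $x_{n+h}$ given the whole past is
\[
\sum_{k\ge1}\psi_{h-1+k}\,\varepsilon_{n+1-k}=\sum_jw(\psi,a)_j\,x_{n+1-j},
\]
and its MSE is $\sigma^2\sum_{j<h}\psi_j^2$. The forecast \eqref{eq:multi} has coefficients $w(\wh\psi,\wh a)$. As before, the simulation error and $\mathcal E^c$ contribute $O(n^{-2})$. So it suffices to bound the mean squared difference between these two linear forms, with $\wh\psi$ and $\wh a$ evaluated at $\gamma^\circ$.

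Let $\psi^\circ:=\psi\mathbf 1_{S'}$ and $a^\circ:=(1,-\rho\mathbf 1_S)$. By Lemma~\ref{lem:acc} and \eqref{eq:tail}, both $\wh\psi$ and $\psi^\circ$ are dominated entrywise by $|\psi|$, and lie within squared $\ell_2$ distance $3\mu B+C\lambda^2\le C\lambda$ of $(\psi_k)_{k\ge1}$. The same holds for $\wh a$ and $a^\circ$ relative to $a$. By Young's convolution inequality, $w(\wh\psi,\wh a)$ and $w(\psi^\circ,a^\circ)$ are then within squared $\ell_2$ distance $C\lambda$ of $w(\psi,a)$.

The deterministic difference $w(\psi^\circ,a^\circ)-w(\psi,a)$ costs at most $C\lambda$, by \eqref{eq:var}. The remainder $\Psi:=w(\wh\psi,\wh a)-w(\psi^\circ,a^\circ)$ is supported below $N$ and has $\|\Psi\|_2^2\le C\lambda$. By Lemma~\ref{lem:acc}, its coordinates have Lipschitz constants
\[
\Lambda_j=C\lambda^{-1/2}\big(w(\mathbf 1_{S'},|a|)_j+w(|\psi|,\mathbf 1_S)_j\big).
\]
Since $|S|,|S'|\le B/\lambda$, we have $\sum_j\Lambda_j\le C\lambda^{-3/2}$. Lemma~\ref{lem:dec} bounds the cost of $\Psi$ by $C\lambda+C/(n\lambda)\le C\lambda$. None of the constants depends on $h$.
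\end{proof}

\subsubsection*{Auxiliary lemmas used in Appendix~\ref{app:risk}}

In both lemmas, $\xi$ is a standard Gaussian vector in $\R^q$.

\begin{lemma}[Hanson--Wright \cite{rv}]\label{lem:hw}
There is an absolute $c>0$ such that, for every matrix $M$ and $u>0$,
\[
\Pr(|\xi^\top M\xi-\tr M|>u)\le2\exp\big(-c\min\{u^2/\|M\|_F^2,\ u/\|M\|_{\mathrm{op}}\}\big).
\]
\end{lemma}

\begin{lemma}[Second-order Stein identity {\cite[Proposition 1.3.1]{nualart}}, \cite{bellec}]\label{lem:stein}
Let $u:\R^q\to\R^q$ be locally Lipschitz, with $u(\xi)$ and $\nabla u(\xi)$ square integrable. Then
\[
\E\big(\langle\xi,u\rangle-\operatorname{div}u\big)^2=\E\|u\|_2^2+\E\tr\big((\nabla u)^2\big).
\]
\end{lemma}

\section{The Minimax Lower Bound}\label{app:minimax}

\paragraph{Goal.}
We prove Theorem~\ref{thm:minimax}. The upper bound follows from Theorem~\ref{thm:upper}, because $\sum_k\min\{\rho_k^2,\tau^2\}\le\min\{s\tau^2,\tau\|\rho\|_1\}$ for every $\tau>0$. For the lower bound, we convert a forecaster into an estimator of $\rho$.

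\begin{proof}[Proof of the lower bound]
For small absolute constants $c_0,c_1\le1/2$, set
\[
\theta:=c_0\sqrt{\log n/n},\qquad s':=\min\big\{s,\lfloor c_1\sqrt{n/\log n}\rfloor\big\}.
\]

\emph{Step 1: a packing.} Take $s'$ disjoint blocks of $q=\lfloor d_n/s'\rfloor\ge n^{1/3}$ lags each. Consider the $q^{s'}$ vectors that equal $\theta$ at one lag in each block and vanish elsewhere. Each of them agrees in more than $s'/2$ blocks with at most $2^{s'}q^{s'/2}$ of them. Greedy selection therefore gives a set $V$ with
\[
\log|V|\ge cs'\log n,\qquad \|\rho-\rho'\|_2^2\ge s'\theta^2\quad\text{for distinct }\rho,\rho'\in V .
\]
Since $s'\theta\le1/2$, each $\rho\in V$ defines a process in $\mathcal A_n(s)$, and its spectral density lies in $[4/9,4]$.

\emph{Step 2: $2n$ observations do not identify $\rho$.} Let $\Gamma$ be the covariance matrix of $x_{1:2n}$ under $\rho$. Its eigenvalues $\nu_i$ lie in $[4/9,4]$, and $|f-1|\le10|1-a|$ on the circle. Hence
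\[
\mathrm{KL}\big(\mathcal N(0,\Gamma)\,\|\,\mathcal N(0,\mathrm{Id})\big)
=\frac12\sum_i(\nu_i-1-\log\nu_i)
\le C\|\Gamma-\mathrm{Id}\|_F^2
\le Cn\int_0^{2\pi}(f-1)^2
\le Cn\|\rho\|_2^2 .
\]
The last expression is $Cc_0^2s'\log n$. For small $c_0$, Fano's inequality shows that any estimator of a uniformly chosen $\rho\in V$ from $x_{1:2n}$ errs with probability at least $1/2$.

\emph{Step 3: a good forecaster would identify $\rho$.} Suppose that $g$ has excess MSE at most $s'\theta^2/120$ for every $\rho\in V$. For $n\le t<2n$, let $g_t:=g(x_{t-n+1:t})$ and $z_t:=(x_t,\dots,x_{t-d_n+1})^\top$. Define
\[
\ell(\rho'):=\frac1n\sum_t\big(g_t-\langle\rho',z_t\rangle\big)^2,\qquad \wh\Gamma:=\frac1n\sum_tz_tz_t^\top .
\]
By stationarity and Markov's inequality, the true $\rho$ has $\ell(\rho)<s'\theta^2/12$ with probability at least $9/10$.

By \eqref{eq:conc}, with probability at least $9/10$, every entry of $\wh\Gamma$ is within $C\sqrt{\log n/n}$ of its mean. For $\rho'\ne\rho$ in $V$, the vector $v=\rho'-\rho$ is $2s'$-sparse. If $c_1$ is small, then on this event
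\[
v^\top\wh\Gamma v\ge\Big(\frac49-2Cs'\sqrt{\log n/n}\Big)\|v\|_2^2\ge\frac{s'\theta^2}{3}.
\]
On both events, the triangle inequality gives $\sqrt{\ell(\rho')}\ge\sqrt{s'\theta^2/3}-\sqrt{\ell(\rho)}>\sqrt{\ell(\rho)}$. So minimizing $\ell$ over $V$ recovers $\rho$ with probability at least $4/5$, which contradicts Step 2.

The worst-case excess MSE of every forecaster therefore exceeds $s'\theta^2/120\ge c\,r_n(s)$.
\end{proof}

\section{Lower Bounds for Linear Attention}\label{app:linear}

\subsection{Limited communication}

\paragraph{Goal.}
We show that a linear-attention network with few resources cannot learn the sign of a weak seasonal coefficient.

\begin{proof}[Proof of Theorem~\ref{thm:band}]
\emph{Step 1: a protocol.} Let $k=d_n$, and put time $t\le n$ in block $\lfloor(n-t)/k\rfloor$. There are $O(\log n)$ blocks. Alice holds the observations and tokens of the odd blocks. Bob holds those of the even blocks, and token $n+1$.

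The players first publish the last $p$ quantized observations of each block, or the whole block if it is shorter. Each player then knows the initial states of their own tokens. In every layer, they publish the sum of the vectors computed in each block, and Bob publishes the vector of token $n+1$. These determine the total sum. They also let each player compute the partial sums at their own tokens. The forecast is therefore a function of Bob's data and of a transcript $\Pi$ of length
\[
T=O\big((LW+p)(b+\log n)\log n\big)\text{ bits}.
\]

\emph{Step 2: reduction to independent pairs.} Let $\theta:=1/(10\sqrt T)$. Let $\Gamma_\pm$ be the covariance matrices of $x_{1:n}$ under $x_t=\pm\theta x_{t-k}+\varepsilon_t$. The autocovariance is $(\pm\theta)^{|j|}/(1-\theta^2)$ at lag $jk$, and zero at other lags. Times that differ by $jk$ lie $j$ blocks apart. So the sign does not affect the covariance of either player's data, and it negates their cross-covariance $Y$.

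Both $\Gamma_\pm$ have spectrum in $[(1+\theta)^{-2},(1-\theta)^{-2}]$. Hence
\[
\|Y\|_{\mathrm{op}}=\tfrac12\|\Gamma_+-\Gamma_-\|_{\mathrm{op}}\le\frac{2\theta}{(1-\theta^2)^2}.
\]
The canonical correlations $r_i$ between the players' data are thus at most $2\theta/(1-\theta)^2\le r:=4\theta$.

Whiten each player's data and rotate by the singular vectors of the cross-covariance. These changes of variables do not depend on the sign. After padding the shorter vector with independent coordinates, they give independent pairs of standard Gaussians with correlations $\pm r_i$. The players can generate such pairs from i.i.d.\ pairs $(U_i,V_i)$ of correlation $\pm r$. To do so, Alice replaces $U_i$ by $(r_i/r)U_i$ plus private Gaussian noise of variance $1-r_i^2/r^2$.

\emph{Step 3: the sign stays hidden.} Let $P_r$, $P_{-r}$ and $P_0$ be the laws of $(\Pi,V)$ when the pairs have correlation $r$, $-r$ and $0$. Lemma~\ref{lem:hlps} and Pinsker's inequality give
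\[
\mathrm{TV}(P_r,P_{-r})\le2\sqrt{r^2T(\log2)/2}<1/2 .
\]
The forecast $g$ and the observation $y:=x_{n+1-k}$, which lies in block $0$, are both functions of $(\Pi,V)$. The conditional mean of $x_{n+1}$ is $\pm\theta y$, and
\[
(g-\theta y)^2+(g+\theta y)^2\ge2\theta^2y^2 .
\]
Since $y$ is a centered Gaussian of variance at least $1$, we have $\Pr(|y|\ge1/2)\ge0.6$. Integrate the last display against the minimum of $P_r$ and $P_{-r}$. The two excess MSEs then sum to at least $(\theta^2/2)(0.6-0.5)=1/(2000T)$.
\end{proof}

\subsection{What the Gram matrix misses}

\paragraph{Goal.}
We show that an LSA network on Hankel input retains almost nothing about the innovation at time $n+1-k$.

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
An LSA layer multiplies its input on the left by the matrix $T=\mathrm{Id}+(n-p)^{-1}PGQ$, and so replaces $G$ by $TGT^\top$. By induction, the forecast is a function of $x_{n-p+1:n}$ and of the initial Gram matrix
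\[
G_{\alpha\beta}=\sum_{i=1}^{n-p}x_{i+\alpha}\,x_{i+\beta}\qquad(0\le\alpha,\beta\le p).
\]
Least squares and ridge forecasts on $p$ lags have the same property. We prove the bound for every such function.

Let $q:=\lfloor k/(2p+1)\rfloor$ and $t_i:=n+1-k+i(2p+1)$ for $0\le i<q$. All these times lie in $[p+1,n-p]$. Put $\xi_i:=\varepsilon_{t_i}$, and let $\mathcal F$ be generated by the $x_t$ with $t\le n$ and $t\notin\{t_0,\dots,t_{q-1}\}$. Since $t_i+k>n$, the vector $\xi$ is standard Gaussian and independent of $\mathcal F$. The values $x_{n-p+1:n}$ and $x_{t_i-k}$ are $\mathcal F$-measurable.

Let $Y$ be the $\mathcal F$-measurable $(p+1)\times q$ matrix whose $i$th column is
\[
(x_{t_i-k},\ x_{t_i-1}+x_{t_i+1},\ \dots,\ x_{t_i-p}+x_{t_i+p})^\top .
\]
Up to an $\mathcal F$-measurable term, an entry $G_{\alpha\beta}$ with $j=|\alpha-\beta|\ge1$ equals $\sum_i\xi_i(x_{t_i-j}+x_{t_i+j})$. Up to such a term, a diagonal entry equals $\|\xi\|_2^2+2\theta\sum_i\xi_ix_{t_i-k}$. So the forecast is measurable with respect to $\mathcal G:=\sigma(\mathcal F,Y\xi,\|\xi\|_2)$.

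Let $\Pi$ be the orthogonal projection onto the row space of $Y$. Given $\mathcal F$, the reflection $\xi\mapsto2\Pi\xi-\xi$ preserves $Y\xi$, $\|\xi\|_2$ and the law of $\xi$. Hence $\E[\xi\mid\mathcal G]=\Pi\xi$. The conditional mean of $x_{n+1}$ is $\theta x_{t_0}=\theta^2x_{t_0-k}+\theta\xi_0$. The excess MSE is therefore at least
\[
\theta^2\,\E\big(\xi_0-(\Pi\xi)_0\big)^2=\theta^2(1-\E\Pi_{00}).
\]

Column $i$ of $Y$ depends only on the residue classes of $t_i-p,\dots,t_i+p$ modulo $k$. Because $q(2p+1)\le k$, different columns use disjoint sets of classes. The subsequences of the process along distinct classes are independent. With stationarity, this makes the columns i.i.d. By symmetry, $\E\Pi_{00}=\E[\tr\Pi]/q\le(p+1)/q$.
\end{proof}

\subsubsection*{Auxiliary lemma used in Appendix~\ref{app:linear}}

\begin{lemma}[Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps}]\label{lem:hlps}
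Let $(U_i,V_i)$ be any finite number of i.i.d.\ pairs of jointly Gaussian standard variables with correlation $r\in[-1,1]$. Alice observes $U$ and Bob observes $V$. They run an interactive protocol, possibly with private randomness, whose transcript $\Pi$ has $T$ bits. Let $P_r$ be the law of $(\Pi,V)$. Then $\mathrm{KL}(P_r\,\|\,P_0)\le r^2T\log2$.
\end{lemma}

\end{document}
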